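# Gaussian elimination beats belief propagation in a sparse stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) is widely expected to be the best polynomial-time method for detecting modules in sparse block models. We show that this is false for general affinity matrices. For every $\epsilon>0$ we construct a block model, with finitely many groups and bounded expected degrees, in which a deterministic cubic-time algorithm reaches overlap $1-\epsilon$. In the same model, start BP from the coarse class of every node, the exact labels of a small constant fraction of nodes, and otherwise nearly uniform messages. Its marginals then never put average weight above $\epsilon$ on any assignment, however long it runs. Local algorithms and polynomials of degree up to a small constant times the number of nodes also fail. The model has many groups, unequal degrees and some zero affinities. The Kesten–Stigum conjecture for planted partitions is not affected.

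---

A network can contain modules that are statistically present but that no fast algorithm finds. Decelle, Krzakala, Moore and Zdeborová [1] proposed a way to recognize this situation in the stochastic block model. In their *hard* phase the groups are detectable, but BP is attracted to a poor fixed point unless it starts near the truth. They expected that no polynomial algorithm succeeds there. The prediction was later extended to models where the poor fixed point carries some information [2]. In its general form it says that no efficient algorithm is more accurate than BP.

Much of this picture is now established. Efficient detection is possible above the Kesten–Stigum threshold [3]. For two symmetric groups, detection is impossible below it and the accuracy predicted by BP is optimal [4]. Below the threshold with more groups, hardness is supported by lower bounds for low-degree polynomials [5]. The known ways of beating the threshold change the model, by letting the number of groups grow like $\sqrt N$ or faster [6], or by imposing exact regularity [7].

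In this Letter we show that the general prediction fails in the ordinary block model, with independent labels, independent edges and a fixed number of groups. The gap is as large as possible: one algorithm labels almost all nodes correctly, while BP stays uninformed about almost all of them.

The algorithm uses Gaussian elimination, which is known to escape the predictions of message passing in XORSAT [8]. Koehler and Mossel found a related algebraic exception for reconstruction on trees [9]. To our knowledge none was known for block models, and there are two obstacles. First, the neighbors of a node have independent labels given its own, so one cannot simply impose a parity check on them. Second, elimination needs a linear number of equations with no error at all, and the graph does not display their coefficients. We overcome the first obstacle with the incidence structure of the Hadamard code. We overcome the second by letting a small part of the graph certify the coefficients exactly.

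***Stochastic block models.*** Each of $N$ nodes independently receives a label $t_i\in\{1,\dots,q\}$, equal to $a$ with probability $n_a$. Nodes $i,j$ are joined independently with probability $c_{t_it_j}/N$, which gives a graph $G$. The parameters stay fixed as $N\to\infty$. Following [1], the overlap of an assignment $\tau$ is

$$
Q=\max_{\pi\in S_q}\frac{N^{-1}\sum_i \mathbf 1\{\pi(\tau_i)=t_i\}-\max_a n_a}{1-\max_a n_a},
$$

and the BP equations are

$$
\psi^{i\to j}_a\propto n_a e^{-h_a}\prod_{k\in\partial i\setminus j}\sum_b c_{ab}\psi^{k\to i}_b,
\qquad h_a=\frac1N\sum_k\sum_b c_{ab}\psi^k_b. \tag{1}
$$

The marginal $\psi^i$ is given by the same product over all of $\partial i$. An *update* recomputes any collection of messages and marginals from the current ones.

Our model has three parameters $r,d,\Lambda$. Put $R=2^r$, $M=R-1$ and $\rho=1/r$. A *slot* is a nonzero vector $s\in\mathbb F_2^r$, and $j(s)$ is the integer with binary digits $s$. The $q=R+4M$ groups are arranged in *classes*, with one class $K_s$, $A_s$ and $B_s$ for each slot. Groups in the same class have equal probability.

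| Class | Groups | Probability of the class |
|---|---|---|
| bulk | $\ell\in\mathbb F_2^r$ | $1-6\rho$ |
| keys $K_s$ | $(s,0)$ and $(s,1)$ | $\rho/M$ |
| anchors $A_s$ | one group | $2\rho/M$ |
| anchors $B_s$ | one group | $3\rho/M$ |

The affinity between bulk and key groups is

$$
c_{\ell,(s,x)}=d\,\big[1+(-1)^{\ell\cdot s+x}\big]. \tag{2}
$$

The classes $K_s,A_s,B_s$ form the *triangle* of $s$. Two groups in different classes of this triangle have affinity $2^{j(s)}\Lambda M/\rho$. All other affinities are zero.

In the *merged* model each class is a single group, and (2) is replaced by the constant $d$. Below, "w.h.p." means with probability tending to one as $N\to\infty$, and $O(\cdot)$ hides absolute constants.

**Theorem.** *Let $r$ be sufficiently large, let $\Lambda$ be sufficiently large in terms of $r$, and let $r^3\le d\le 2^{r/100}$. Put $\delta=d^{-70}$.*

**(a)** *A deterministic algorithm that knows the parameters and runs in time $O_{r,\Lambda}(N^3)$ reaches $Q\ge 1-O(1/r)$ w.h.p. It also distinguishes the model from the merged model w.h.p.*

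**(b)** *W.h.p. the following holds for every set $U$ of at most $\delta N$ nodes. Start BP from any messages and marginals that are supported on the class of their node and positive on its true group. For nodes outside $U$, require them to be within a factor $1\pm d^{-9}$ of uniform on that class. Then after any sequence of updates,*

$$
\frac1N\sum_i\max_a\psi^i_a\le \frac7r. \tag{3}
$$

**(c)** *Fix a set $U$ of at most $\delta N$ nodes in advance. Reveal their labels and the classes of all nodes.*

- *Any rule that labels each node from this information, independent randomness and the node's ball of a fixed radius has $Q\le 7/r$ w.h.p.*
- *Let $u,u'$ be distinct random bulk nodes, and let $\varphi(\ell_u,\ell_{u'})$ have mean zero and variance one. Let $f$ be a polynomial of degree at most $\delta N$ in the adjacency matrix, with coefficients depending on $u,u'$ and the revealed information. Then $\mathbb E[f\varphi]\le d^{-9}(\mathbb E f^2)^{1/2}$ for large $N$.*

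The left side of (3) is BP's own estimate of the fraction of correctly labeled nodes [1]. It bounds the average weight that BP gives to any assignment, including every relabeling of the truth.

Part (b) concerns the marginals at all times, from the stated initial conditions. Part (c) concerns the overlap itself. It covers any fixed number of iterations from random messages, once $h$ is replaced by its deterministic limit as in the cavity method.

The substitution $\ell\mapsto\ell+\beta$, $x\mapsto x+\beta\cdot s$ is a symmetry of the model. Exactly uninformative messages therefore fail for a trivial reason. This is why (b) and (c) allow a positive fraction of true labels.

***Typical graphs.*** It is convenient to generate the bulk–key edges in two stages. Given the classes, a *host graph* $H$ joins each bulk node to each key independently with probability $2d/N$. A host edge $uv$ is kept in $G$ exactly when

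$$
y_{uv}:=\ell_u\cdot s_v+x_v=0 .
$$

Given the classes, $H$ and the edges inside triangles, the variables $\ell_u$ and $x_v$ are independent and uniform. In the merged model each host edge is instead kept with probability $1/2$.

We use without comment that averages of local statistics converge to their Poisson values. In particular, a bulk node has mean degree $\rho d\ge r^2$ in $G$, and host degrees have mean at most $2d$.

Call a node *irregular* if its host degree exceeds $4d$, or if it is a bulk node with two host neighbors in the same slot. W.h.p. the nodes of the first kind have total host degree at most $e^{-d/2}N$. There are $O(d^2/M)N\le d^{-90}N$ nodes of the second kind. So at most $\delta N/2$ nodes are irregular.

**Lemma 1.** *Suppose edges are independent, with probabilities at most $c/N$, where $c\ge1$. W.h.p. every set of $m\le(11c)^{-11}N$ nodes spans at most $1.1\,m$ edges.*

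*Proof.* Put $k=\lfloor1.1m\rfloor+1$. The expected number of violating sets of size $m$ is at most

$$
\Big(\frac{eN}m\Big)^m\Big(\frac{e\,c\,m^2}{2kN}\Big)^k\le\Big[e\,(2c)^{1.1}(m/N)^{0.1}\Big]^m\le2^{-m}.
$$

The middle expression tends to zero for each fixed $m$, so the sum over $m$ tends to zero. ∎

***Exact inference.*** The algorithm has two steps. The first identifies the slots of almost all keys with no errors, by a pruning argument in the style of Alon and Kahale [10].

*Step 1.* Within their triangle, the nodes of $K_s$, $A_s$ and $B_s$ have mean degrees $5\cdot2^{j(s)}\Lambda$, $4\cdot 2^{j(s)}\Lambda$ and $3\cdot2^{j(s)}\Lambda$. These $3M$ multiples of $\Lambda$ are distinct. Round the degree of each node to the nearest multiple of $\Lambda$. If the result is on this list, *guess* the corresponding class; otherwise discard the node.

Now repeatedly delete any node that has fewer than three surviving neighbors in one of the two other guessed classes of its triangle. The survivors form the *core*.

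Call a node *defective* if it is one of the following:

- a key or anchor outside the core;
- a neighbor of such a key or anchor;
- a bulk node with fewer than three neighbors in $G$.

**Lemma 2.** *In either model, w.h.p. every guess in the core is correct, and at most $\delta N/2$ nodes are defective.*

*Proof.* The zero affinities have the following consequence:

$$
\text{a group adjacent to two classes of a triangle belongs to the third.} \tag{4}
$$

Call a node *atypical* if it has a wrong guess, if it is a key or anchor with no guess, or if it is a key or anchor with fewer than five neighbors in one of the other two classes of its triangle. By Poisson tail bounds the number $m$ of atypical nodes is w.h.p. at most $e^{-\kappa\Lambda}N$, for some $\kappa=\kappa(r)>0$. The affinities grow only linearly with $\Lambda$. So for large $\Lambda$, Lemma 1 applies in $G$ to all sets of at most $2m$ nodes.

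Consider a core node with a wrong guess. By (4), it cannot have correctly guessed core neighbors in both of the other classes of its guessed triangle. It therefore has at least three wrongly guessed core neighbors. The wrongly guessed core nodes thus span a graph of minimum degree three. By Lemma 1 there are none.

When a typical node is deleted, at least three of its neighbors are atypical or were deleted earlier. If $m=0$, nothing is deleted. If $m>0$ and $m$ typical nodes were deleted, the first $m$ of them together with the atypical nodes would span at least $3m$ edges on $2m$ nodes. This contradicts Lemma 1. So at most $2m$ keys and anchors lie outside the core.

The sum of squared degrees is $O_r(\Lambda^2)N$. By Cauchy–Schwarz, these keys and anchors have $O_r(\Lambda e^{-\kappa\Lambda/2})N$ neighbors, which is far below $\delta N$ for large $\Lambda$. Finally, $\rho d\ge d^{2/3}$, so the fraction of bulk nodes with degree below three is also far below $\delta$. ∎

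*Step 2.* Call a node *certified* if it is adjacent to core keys of two different slots. Only bulk nodes can be certified. Every bulk node that is neither irregular nor defective is certified.

Introduce an unknown $a_u\in\mathbb F_2^r$ for each certified node $u$, and an unknown $z_v\in\mathbb F_2$ for each core key $v$. For each edge $uv$ between them, impose

$$
a_u\cdot s_v=z_v . \tag{5}
$$

By Lemma 2 the coefficients $s_v$ are known exactly. By (2), the true values $a_u=\ell_u$, $z_v=x_v$ solve this homogeneous linear system.

Compute a basis of its solutions by Gaussian elimination. Look for a basis vector in which no value is taken by more than half of the $a_u$. If there is one, give each certified node $u$ the label $a_u$, and label the other nodes arbitrarily. If there is none, report the merged model.

The system has many other solutions, and we must show that they are harmless. The argument is a variant of the Fourier analysis of the linearity test [11].

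**Lemma 3.** *W.h.p., for every solution of (5) there is $\beta\in\mathbb F_2^r$ such that one of the following holds for all but a fraction $O(1/r)$ of the bulk:*

$$
\text{(I)}\quad a_u=\beta,\qquad\qquad\text{(II)}\quad a_u=\ell_u+\beta .
$$

*In the merged model, (I) always holds.*

*Proof.* Condition on all labels, and call a bulk–key pair *compatible* if $y_{uv}=0$. A *partial assignment* gives values $a_u,z_v$ to some of the bulk nodes and keys. There are at most $(R+1)^N\le e^{rN}$ partial assignments.

Fix one that violates (5) on at least $2\rho N^2/r$ compatible pairs. The probability that none of these pairs is an edge is at most $\exp(-4\rho dN/r)\le e^{-4rN}$. By a union bound, w.h.p. every solution violates fewer pairs than this.

Extend a solution by zero to the remaining bulk nodes and keys, of which there are at most $\delta N$. The pairs that are compatible and violated then form a fraction $O(1/r)$ of all bulk–key pairs.

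Write $\langle\cdot\rangle$ for the average over keys $v$. For $\alpha\in\mathbb F_2^r$ and $e\in\mathbb F_2$, define

$$
Z(\alpha,e)=\big\langle(-1)^{z_v+\alpha\cdot s_v+e\,x_v}\big\rangle ,
$$

and put

$$
T_u=\big\langle[1+(-1)^{y_{uv}}]\,(-1)^{a_u\cdot s_v+z_v}\big\rangle=Z(a_u,0)+Z(a_u+\ell_u,1).
$$

Each bulk group is compatible with exactly half of the key groups. Hence $T_u\le1+o(1)$ for every $u$, and the average of $T_u$ over the bulk is at least $1-O(1/r)$.

Let $p(s,x)=1/(2M)+o(1)$ be the fraction of keys in group $(s,x)$. Parseval's identity gives

$$
\sum_{\alpha,e}Z(\alpha,e)^2\le 2R\sum_{s,x}p(s,x)^2=\frac RM+o(1). \tag{6}
$$

So at most $2r^2$ coefficients exceed $1/r$. If both terms of $T_u$ exceed $1/r$, then $\ell_u$ is the sum of two of the corresponding vectors $\alpha$. This leaves at most $4r^4$ of the $R$ possible values of $\ell_u$, so it happens for a fraction $O(1/r)$ of the bulk. For all other $u$ we have $T_u\le1/r+\max Z$. Averaging gives $\max Z\ge1-O(1/r)$.

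Let the maximum be attained at $(\beta,e)$. By (6), all other coefficients are $O(r^{-1/2})$. Thus $T_u\le1/2$ unless one of its two terms is $Z(\beta,e)$. The bounds on $T_u$ and its average show that only a fraction $O(1/r)$ of the bulk has $T_u\le 1/2$. This gives (I) if $e=0$, and (II) if $e=1$.

In the merged model, treat every pair as compatible and give the keys independent dummy bits $x_v$. The probability bound becomes $e^{-2rN}$, which still suffices. Now $T_u:=Z(a_u,0)\le 1$ has average $1-O(1/r)$, so some $Z(\beta,0)$ is at least $1-O(1/r)$. The same conclusion follows with $e=0$. ∎

*Proof of (a).* The sum of two solutions of type (I) is constant on most of the bulk. It cannot be of type (II), so it is of type (I). The solutions of type (I) therefore form a subspace.

The true solution lies outside this subspace. So every basis contains a vector of type (II), and the test in Step 2 accepts exactly the vectors of that type. After the permutation $\ell\mapsto\ell+\beta$, the output is correct on a fraction $1-O(1/r)$ of all nodes. Since $\max_an_a\le1/R$, we get $Q\ge1-O(1/r)$.

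In the merged model the test accepts no basis vector. The running time is dominated by elimination on a system with $O_{r,\Lambda}(N)$ unknowns and equations. ∎

***Belief Propagation.*** BP can transmit information about the hidden bits in small exceptional parts of the graph. We enclose those parts in a set from which the information cannot spread. Closures of this kind are standard in proof complexity [12].

**Lemma 4.** *W.h.p. the host graph has the following property. Let $W_0$ be any set of at most $2\delta N$ bulk nodes and keys that contains the irregular nodes. Then there is $W\supseteq W_0$ such that:*

1. *for every set $X$ of at most $2\delta N$ nodes disjoint from $W$, at most $\frac76|X|$ host edges lie inside $X$ or join $X$ to $W$;*
2. *at most $d^{-20}N$ nodes lie within host distance $48$ of $W$.*

*Proof.* Let $e(W)$ count the host edges inside $W$. By Lemma 1, $e(W)\le1.1|W|$ whenever $|W|\le d^{-12}N$. Among supersets of $W_0$ of at most this size, choose one maximizing $e(W)-\frac76|W|$.

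Comparison with $W_0$ gives $(\frac76-1.1)|W|\le\frac76|W_0|$, so $|W|\le35\delta N$. The set $W\cup X$ is therefore also a competitor, which proves the first claim.

The set $W$ has at most $4d|W|+e^{-d/2}N$ host neighbors, and nodes outside $W$ have host degree at most $4d$. So at most $36\delta N(5d)^{48}\le d^{-20}N$ nodes lie within distance $48$. ∎

*Proof of (b).* The true labels give a positive factor on every edge of $G$. Positivity on the true group therefore persists under (1), and all updates are well defined.

Let $W_0$ consist of the bulk nodes and keys that are irregular, defective or in $U$, and take $W$ from Lemma 4. Call a key *wild* if it is in $W$ or has a host neighbor in $W$, and *tame* otherwise. Call a bulk node outside $W$ *exposed* if it has a wild host neighbor, and *calm* otherwise. Two facts follow.

- An exposed node has only one wild host neighbor.
- A tame key has at most one exposed host neighbor.

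Indeed, if either failed, the nodes involved outside $W$ would form a set $X$ with $|X|\le5$ and at least $|X|+1$ edges inside $X$ or to $W$. This exceeds $\frac76|X|$.

Let $\omega$ be the fraction of nodes that are not tame keys, calm nodes or core anchors. Lemmas 2 and 4 give $\omega\le d^{-12}$.

Write $\chi_s(\ell)=(-1)^{\ell\cdot s}$. A distribution supported on $K_s$ has *bias* $m=\psi_{(s,0)}-\psi_{(s,1)}$. As a message, it contributes the factor $d[1+m\chi_s(\ell)]$ to the bulk label $\ell$. A distribution supported on the bulk has coefficients $\hat\psi(s)=\sum_\ell\psi_\ell\chi_s(\ell)$. As a message, it contributes $d[1+(-1)^x\hat\psi(s)]$ to the key label $(s,x)$.

We claim that the following conditions hold at all times.

- **(C1)** Messages and marginals of core nodes, and of bulk nodes outside $W$, are supported on their class.
- **(C2)** For a tame key, the marginal and the messages to the bulk have $|m|\le d^{-6}$. A message to an exposed node has $|m|\le d^{-7}$.
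- **(C3)** A message from a bulk node $u\notin W$ to a tame key $v$ has $|\hat\psi(s_v)|\le d^{-9}$ if $u$ is calm, and $|\hat\psi(s_v)|\le5d^{-7}$ if $u$ is exposed.
- **(C4)** The marginal of a calm node has all entries at most $2/R$. It has $|\hat\psi(s)|\le d^{-9}$ for every slot $s$ not held by one of its neighbors.

They hold initially. We assume them and check any one updated quantity.

*Supports.* Even after one neighbor is omitted, a core node has core neighbors in both of the other classes of its triangle. By (4), their factors vanish outside its class. A bulk node outside $W$ has at least three neighbors, all of them core keys with distinct slots. Any two of their factors force it into the bulk. This proves (C1).

*Fields.* Up to terms that are constant within a class,

$$
h_\ell=\sum_sI(s)\chi_s(\ell),\qquad h_{(s,x)}=(-1)^xJ(s),
$$

where

$$
I(s)=\frac dN\sum_k\big(\psi^k_{(s,0)}-\psi^k_{(s,1)}\big),\qquad
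J(s)=\frac dN\sum_k\sum_\ell\psi^k_\ell\chi_s(\ell).
$$

W.h.p. each $K_s$ has at most $N/M$ nodes and at most $dN/M$ bulk neighbors. Conditions (C1), (C2) and (C4) give

$$
\begin{aligned}
|I(s)|&\le d\,(d^{-6}/M+\omega)\le2d^{-11},\\
\textstyle\sum_s|I(s)|&\le d\,(d^{-6}+\omega)\le2d^{-5},\\
|J(s)|&\le d\,(\omega+d/M+d^{-9})\le2d^{-8}.
\end{aligned}
$$

*Bulk nodes.* For a bulk node outside $W$, collect the field and the tame inputs of the update into

$$
g(\ell)=\exp\Big[-\sum_sI(s)\chi_s(\ell)\Big]\prod_v\big[1+m_v\chi_{s_v}(\ell)\big],
$$

and put $\hat g(s)=R^{-1}\sum_\ell g(\ell)\chi_s(\ell)$. There are at most $4d$ inputs, so

$$
\zeta:=\sum_s|I(s)|+\sum_v|m_v|\le6d^{-5}.
$$

Expand $g$ in the quantities $I(s)$ and $m_v$. The terms of order two and higher have total absolute coefficient at most $e^\zeta-1-\zeta\le36d^{-10}$. The slots $s_v$ are nonzero and distinct. It follows that $\hat g(0)\ge1-36d^{-10}$, and that for $s\ne0$

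$$
|\hat g(s)|\le38d^{-10}+\begin{cases}|m_v|&\text{if }s=s_v\text{ for an input }v,\\0&\text{otherwise.}\end{cases} \tag{7}
$$

At a calm node the updated distribution is proportional to $g$, so $\hat\psi(s)=\hat g(s)/\hat g(0)$. The slot of the recipient of a message is not the slot of any input. Thus (7) proves the calm case of (C3). Together with $g\le e^\zeta$, it also proves (C4).

At an exposed node, a message to a tame key $v$ is proportional to $(1+m_0\chi_{s_0})g$. Here $s_0\ne s_v$ is the slot of the wild neighbor and $|m_0|\le1$. We set $m_0=0$ if that host edge is absent from $G$. All tame inputs now have bias at most $d^{-7}$, so (7) gives

$$
|\hat\psi(s_v)|\le\frac{|\hat g(s_v)|+|\hat g(s_v+s_0)|}{\hat g(0)-|\hat g(s_0)|}\le5d^{-7}.
$$

This completes (C3).

*Keys.* The anchor neighbors of a tame key are in the core, so their factors do not depend on $x$. Multiplying two binary distributions with biases $m,m'$ gives bias $(m+m')/(1+mm')$, whose absolute value is at most $|m|+|m'|$.

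The field and the calm inputs therefore contribute at most $2d^{-8}+4d\cdot d^{-9}\le d^{-7}$. A message to an exposed node has no other inputs from the bulk. Any other update has at most one exposed input, so its bias is at most $6d^{-7}\le d^{-6}$. This proves (C2).

Calm nodes make up a fraction at least $1-6/r-\omega-o(1)$ of the graph. Condition (C4) now gives (3). ∎

***Local and low-degree algorithms.*** Part (c) follows from an exact independence property. We measure the performance of polynomials by their correlation with the target, as in [13].

Condition on the classes, the host graph and the triangle edges. Let $W_0$ consist of the irregular nodes and the bulk nodes and keys in $U$. Choose $W$ from Lemma 4 as a function of this data, so that it does not depend on the $\ell_u$ or $x_v$.

Call a bulk node *remote* if its host ball of radius $48$ is a tree and avoids $W$. W.h.p. all but $(d^{-20}+o(1))N$ bulk nodes are remote.

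**Lemma 5.** *Let $u,u'$ be remote nodes at host distance greater than $48$, and let $F$ be a set of at most $\delta N$ host edges. Then $(\ell_u,\ell_{u'})$ is independent of the joint collection of the bits $(y_e)_{e\in F}$ and the labels in $W$.*

*Proof.* All these quantities are linear in independent uniform bits. If independence fails, some nonzero form $\alpha\cdot\ell_u+\alpha'\cdot\ell_{u'}$ equals $\sum_{e\in F'}y_e$ plus a linear form in the labels of $W$, for some $F'\subseteq F$. We may assume $\alpha\ne0$, so that $F'$ touches $u$.

Let $X$ be the set of nodes outside $W$ that are touched by $F'$. Say it contains $k$ keys and $b$ bulk nodes, and let $E$ be the number of edges of $F'$ touching $X$.

At a key in $X$ the variable $x_v$ must cancel, so its degree in $F'$ is at least two. At a bulk node in $X$ other than $u,u'$, the incident slots must sum to zero. They are nonzero and distinct, so its degree is at least three. Thus $E\ge2k$ and $E\ge3b-4$. Lemma 4 gives $E\le\frac76|X|$, and so

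$$
|X|=k+b\le\tfrac56E+\tfrac43\le\tfrac{35}{36}|X|+\tfrac43 .
$$

Hence $|X|\le48$. The component of $F'$ containing $u$ then stays inside the ball of radius $48$ around $u$, and it avoids both $W$ and $u'$. It is a tree with at least one edge in which only $u$ can be a leaf. This is impossible. ∎

*Proof of (c).* Given the conditioning, each monomial of $f$, with its coefficient, depends only on the labels in $W$ and on at most $\delta N$ bits $y_e$.

Let $\mathcal E$ be the event that the conclusions of Lemma 4 hold and that $u,u'$ satisfy the hypotheses of Lemma 5. Then $\mathbb E[f\varphi\mathbf 1_{\mathcal E}]=0$. The event $\mathcal E$ is independent of $(\ell_u,\ell_{u'})$, and it fails with probability at most $3d^{-20}+o(1)$. Cauchy–Schwarz gives

$$
\mathbb E[f\varphi]\le(\mathbb Ef^2)^{1/2}\,\mathbb P(\mathcal E^c)^{1/2}\le d^{-9}(\mathbb Ef^2)^{1/2}.
$$

Now consider a local rule with output $\tau$. Condition also on its randomness, and fix a permutation $\pi$. For remote $u$, put

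$$
\xi_u=\mathbf 1\{\pi(\tau_u)=\ell_u\}-R^{-1}\,\mathbf 1\{\pi(\tau_u)\text{ is a bulk group}\}.
$$

The outputs $\tau_u,\tau_{u'}$ are determined by the labels in $W$ and by the bits $y_e$ within a fixed distance of $u,u'$ in $G\cup H$. W.h.p., for all but $o(N^2)$ remote pairs, these bits number at most $\delta N$ and the two nodes are at host distance greater than $48$. For such pairs Lemma 5 gives $\mathbb E[\xi_u\xi_{u'}]=0$.

By Chebyshev's inequality, $\sum_u\xi_u=o(N)$ w.h.p. This holds simultaneously for the finitely many permutations $\pi$. The fraction of correctly labeled nodes, and hence $Q$, is therefore at most $6/r+d^{-20}+1/R+o(1)\le7/r$. ∎

***Phase diagram.*** Fix $r$ and $\Lambda$, and vary $d$. On the whole interval from $r^3$ to $2^{r/100}$, the model has the two features used to recognize a hard phase. The groups are detectable, and BP is confined to a region of poor messages, even when it is given a positive fraction of true labels. Yet polynomial-time inference succeeds throughout the interval, whose endpoints differ by an arbitrarily large factor as $r$ grows.

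The mechanism is visible in (5). Eliminating $a_u$ gives one parity check on the keys for each linear relation among the slots adjacent to $u$. A check on two keys requires a repeated slot, which is exponentially rare in $r$. Longer checks suppress small biases, and this traps BP. For elimination the length of a check does not matter.

Learning is affected too. By part (a), an efficient algorithm can tell whether the graph was generated with the $3M+1$ groups of the merged model or with the $R+4M$ groups of the full one.

***Conclusion.*** A trapping region for BP does not imply computational hardness in the sparse stochastic block model. Neither does a lower bound for polynomials of linear degree. Any general conjecture that BP is optimal among efficient algorithms needs an additional hypothesis.

Our construction suggests two candidates. It uses zero affinities, without which neither the certification (4) nor the equations (5) would be exact. It also uses a small set of nodes whose classes are visible from their degrees. We have not beaten BP in a model with all affinities positive, or in an equal-degree model below the Kesten–Stigum threshold. In particular, the conjectured hardness of planted partitions and colorings remains open.

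---

**References**

[1] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, Phys. Rev. Lett. **107**, 065701 (2011); Phys. Rev. E **84**, 066106 (2011).

[2] F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, Phys. Rev. E **99**, 042109 (2019).

[3] L. Massoulié, STOC (2014); E. Mossel, J. Neeman and A. Sly, Combinatorica **38**, 665 (2018); C. Bordenave, M. Lelarge and L. Massoulié, Ann. Probab. **46**, 1 (2018); E. Abbe and C. Sandon, Commun. Pure Appl. Math. **71**, 1334 (2018).

[4] E. Mossel, J. Neeman and A. Sly, Probab. Theory Relat. Fields **162**, 431 (2015); Ann. Appl. Probab. **26**, 2211 (2016); Q. Yu and Y. Polyanskiy, arXiv:2211.15242.

[5] S. B. Hopkins and D. Steurer, FOCS (2017); Y. Sohn and A. S. Wein, STOC (2025); J. Ding, Y. Hua, L. Slot and D. Steurer, arXiv:2502.15024; Z. Li, arXiv:2604.17410.

[6] B. Chin, E. Mossel, Y. Sohn and A. S. Wein, arXiv:2503.03047; A. Carpentier, C. Giraud and N. Verzelen, arXiv:2509.15822.

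[7] P. Barucca, Phys. Rev. E **95**, 062310 (2017).

[8] S. Franz, M. Mézard, F. Ricci-Tersenghi, M. Weigt and R. Zecchina, Europhys. Lett. **55**, 465 (2001).

[9] F. Koehler and E. Mossel, *Reconstruction on trees and low-degree polynomials*, NeurIPS (2022).

[10] N. Alon and N. Kahale, SIAM J. Comput. **26**, 1733 (1997).

[11] M. Blum, M. Luby and R. Rubinfeld, J. Comput. Syst. Sci. **47**, 549 (1993); M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi and M. Sudan, IEEE Trans. Inf. Theory **42**, 1781 (1996).

[12] M. Alekhnovich and A. Razborov, FOCS (2001); P. Kothari, R. Mori, R. O'Donnell and D. Witmer, STOC (2017).

[13] T. Schramm and A. S. Wein, Ann. Statist. **50**, 1833 (2022).
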